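# Rough sets and minimal monadic representations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every three-valued Łukasiewicz algebra is the algebra of all rough sets of some monadic Boolean algebra. We classify the minimal such monadic algebras by a first cohomology group, and show that the number of their isomorphism types can be any nonzero cardinal. For the free three-valued Łukasiewicz algebra on $\kappa$ generators this number is $1$ if $\kappa\neq\aleph_1$, and $2^{\aleph_1}$ if $\kappa=\aleph_1$. We also determine for which algebras representatives of the rough sets can always be chosen so as to form a sublattice.

**Key Words:** Rough sets, monadic Boolean algebras, three-valued Łukasiewicz algebras, free algebras, Čech cohomology

## §1. Introduction

Pawlak [12] describes a set, relative to an equivalence relation, by its lower and upper approximations. Such pairs can be formed in any monadic Boolean algebra. A. Monteiro [11] showed that they make up a three-valued Łukasiewicz algebra, and that every three-valued Łukasiewicz algebra arises in this way.

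Several representation theorems by rough sets are now known [3], [5], [8], [9]. Our starting point is the paper of Iturrioz [8], where two constructions appear side by side. In the first, the objects are prime filters. The Stone map picks one representative of each rough set, and ordinary intersection and union of representatives compute the lattice operations. In the second, which is Monteiro's, intersection and union are replaced by modified operations. This suggests a question. *Does every monadic Boolean algebra with a given algebra of rough sets contain the one built on prime filters? If not, how many minimal ones are there?*

We have not found this question in the literature. For the full power set of an approximation space, Gehrke and Walker [6] chose a sublattice of representatives. A related choice can fail in skew Boolean algebras, as Bauer and Cvetko-Vah showed [2]. Our answer uses the cohomology of open subsets of Stone spaces, studied by Pierce [13] and Wiegand [16], and recently by Aoki [1] and Schachner [14].

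Notation is fixed in §2. In §3 we classify the minimal representations. In §4 we prove that every representation contains a minimal one exactly when the ideal of boundaries has pairwise disjoint generators. In §5 we show that the free algebra on $\aleph_1$ generators is the only free algebra with more than one minimal representation. In §6 we realize every nonzero cardinal as the number of minimal representations up to isomorphism. We also give an algebra for which uniqueness is independent of ZFC. All other results are theorems of ZFC.

## §2. Preliminaries

We write Boolean algebras as rings: $ab$ is the meet and $a+b$ the symmetric difference. Sets are identified with their characteristic functions into $\mathbb Z_2$.

A **monadic Boolean algebra** [7] is a Boolean algebra $B$ with an operator $M$ such that $M0=0$, $a\le Ma$ and $M(a\,Mb)=Ma\,Mb$. We put $L=\neg M\neg$. The **closed** elements form a subalgebra $M(B)$, and $Mb$ is the least closed element above $b$. Hence every Boolean subalgebra containing $M(B)$ is monadic, and so is every Boolean isomorphism which maps closed elements onto closed elements. For an approximation space $(Ob,R)$, the upper approximation makes $\mathcal P(Ob)$ a monadic Boolean algebra.

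The **boundary** of $b$ is $\partial b=Mb+Lb$. It is zero exactly when $b$ is closed. For closed $c$ we have
$$\partial(cb)=c\,\partial b,\qquad \partial(b+c)=\partial b.$$
We say that $t$ **splits** $e$ if $Lt=0$ and $Mt=e$, or equivalently if $t\le e=\partial t$. In that case $ct$ splits $ce$ and $t+ce$ splits $e$, for closed $c$. If $t,t'$ split disjoint elements $e,e'$, then $t+t'$ splits $e+e'$. Finally, $b+Lb$ splits $\partial b$. So the boundaries form an ideal $I(B)$ of $M(B)$.

For an ideal $I$ of a Boolean algebra $C$, let
$$A(C,I)=\{(u,v)\in C^2: u\le v,\ u+v\in I\},$$
with componentwise lattice operations, ${\sim}(u,v)=(\neg v,\neg u)$ and $\nabla(u,v)=(v,v)$. These are, up to isomorphism, exactly the **three-valued Łukasiewicz algebras** (a special case of [15]). One recovers $C$ as the set of fixed points of $\nabla$, and $I$ as the set of elements $\nabla(x\wedge{\sim}x)$.

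The **rough sets** of $B$ are the pairs $(Lb,Mb)$. If $u\le v$ are closed and $t$ splits $u+v$, then $(u,v)$ is the rough set of $u+t$. Thus the algebra of rough sets is $B^*=A(M(B),I(B))$.

Fix $A=A(C,I)$, with $0\ne1$. A **representation** of $A$ is a monadic Boolean algebra $B$ with $M(B)=C$ and $I(B)=I$. Every $B$ with $B^*\cong A$ is isomorphic to a representation.

- A representation is **minimal** if no proper subalgebra is a representation of $A$.
- Two representations are **equivalent** if some isomorphism between them fixes $C$ pointwise.
- A **section** of $B$ is a lattice homomorphism $s:A\to B$ with $(Ls(x),Ms(x))=x$ for all $x$.

Let $(e_i)_{i\in\Lambda}$ be any family generating the ideal $I$. We regard $C$ as the algebra of clopen subsets of its Stone space $X$, and put $U=\bigcup e_i$.

A **cocycle** is a family $z=(z_{ij})$ in $C$ such that
$$z_{ij}\le e_ie_j,\qquad e_ie_je_k(z_{ij}+z_{jk}+z_{ik})=0.$$
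It follows that $z_{ii}=0$ and $z_{ij}=z_{ji}$. A **solution** of $z$ is a family $c_i\le e_i$ in $C$ with $z_{ij}=e_jc_i+e_ic_j$. A **coboundary** is a cocycle which has a solution. Cocycles modulo coboundaries form a $C$-module $H(A)$. It is the Čech group $H^1(U;\mathbb Z_2)$, but only its definition will be used.

## §3. Rough sets and minimal representations

Let $B'$ be a monadic Boolean algebra such that $C$ is a subalgebra of $M(B')$. A **splitting system** in $B'$ is a family $(t_i)$ such that $t_i$ splits $e_i$ and all the elements
$$z_{ij}=e_jt_i+e_it_j$$
belong to $C$. These elements then form a cocycle.

**Lemma 3.1.** *Let $(t_i)$ be a splitting system with cocycle $z$. The Boolean subalgebra $B$ generated by $C$ and the $t_i$ is a minimal representation of $A$, determined by $z$ up to equivalence. Two elements of $B$ with the same boundary differ by an element of $C$.*

**Proof.** Let $P$ be the Boolean ring generated over $C$ by symbols $T_i$, subject to
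$$T_i=e_iT_i,\qquad e_jT_i+e_iT_j=z_{ij}.$$
It maps onto $B$ by $T_i\mapsto t_i$. Since $T_iT_j=(e_j+z_{ij})T_i$, each element of $P$ is a $C$-linear combination of $1$ and finitely many symbols $T_{i_1},\dots,T_{i_n}$.

Partition $e_{i_1}\vee\dots\vee e_{i_n}$ into elements $p_k\le e_{i_k}$ of $C$. For $j\in\{i_1,\dots,i_n\}$ we have $T_j=\sum_k p_k(e_jT_{i_k}+z_{i_kj})$. So our element can be written
$$c+\sum_k d_kT_{i_k},\qquad c,d_k\in C,\quad d_k\le p_k.$$
Let $b$ be its image and $d=\sum d_k$. Then $b+c$ splits $d$, whence $\partial b=d\in I$ and $Mb=b\vee d=c\vee d\in C$. As $\partial t_i=e_i$, the algebra $B$ is a representation. If $b=0$, then $c$ and all $d_k$ vanish. Thus $P\cong B$, and $B$ is determined by $z$.

Write two elements with the same boundary $d$ using the same indices and partition. Both have the coefficients $d_k=p_kd$, so their sum is in $C$. A representation contained in $B$ includes $C$ and has an element with any prescribed boundary in $I$. It therefore equals $B$. ∎

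We denote this representation by $B_z$.

**Lemma 3.2.** *Every cocycle is the cocycle of a splitting system in some $\mathcal P(Ob)$, where the classes of $(Ob,R)$ have at most two elements.*

**Proof.** Let $Ob=(X\setminus U)\cup(U\times\mathbb Z_2)$, the classes being the fibres of the projection onto $X$. Identify each $c\in C$ with its preimage. For $x\in U$ choose $i(x)$ with $x\in e_{i(x)}$, and put
$$t_j=\{(x,\,z_{j\,i(x)}(x)):x\in e_j\}.$$
This set contains one of the two points over each $x\in e_j$, so it splits $e_j$. By the cocycle condition, $t_j$ and $t_k$ contain different points over $x\in e_je_k$ exactly when $z_{jk}(x)=1$. Hence $e_kt_j+e_jt_k=z_{jk}$. ∎

**Theorem 3.1. Classification Theorem.** *The map $z\mapsto B_z$ induces a bijection from $H(A)$ onto the set of equivalence classes of minimal representations of $A$.*

**Proof.** Two things remain to be shown.

(1) *A minimal representation $B$ is generated over $C$ by a splitting system.*

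Choose any $t_i\in B$ splitting $e_i$. For fixed $i$, consider the subalgebra
$$B_1=\{b\in B:e_ib\in C+Ct_i\},$$
which contains $C$. If $t\in B$ splits $e\in I$, then $et_i+(1+e_i)t$ also splits $e$, and it lies in $B_1$. So $B_1$ is a representation, and $B_1=B$.

In particular $e_it_j=c+dt_i$ with $c,d\in C$ and $d\le e_i$. Taking boundaries gives $d=e_ie_j$, so $e_it_j+e_jt_i=c\in C$. Thus $(t_i)$ is a splitting system. It generates $B$ over $C$ by Lemma 3.1 and minimality.

(2) *$B_z$ and $B_{z'}$ are equivalent if and only if $z+z'$ is a coboundary.*

Let $(t_i)$ be the given system in $B_z$. By Lemma 3.1, the splitting systems in $B_z$ are exactly the families $(t_i+c_i)$ with $c_i\le e_i$ in $C$, and each generates $B_z$ over $C$. Their cocycles are $z_{ij}+e_jc_i+e_ic_j$. ∎

**Remark.** After step (1), this is the classical classification of double coverings, applied to $U$. It follows from Lemma 3.2 that every minimal representation embeds in some $\mathcal P(Ob)$ with classes of at most two elements. Conversely, in such an algebra $\partial$ is additive, so elements with equal boundaries have a closed sum. Every representation with such an embedding is therefore minimal.

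**Proposition 3.1.** *A representation has a section if and only if it contains a representation equivalent to $B_0$. In particular, up to equivalence, $B_0$ is the only minimal representation with a section.*

**Proof.** A section $s$ satisfies $s(c,c)=c$. The element $t_i=s(0,e_i)$ splits $e_i$, and $e_jt_i=s(0,e_ie_j)=e_it_j$. So $(t_i)$ is a splitting system with cocycle $0$.

Conversely, realize $B_0$ as in Lemma 3.2. Put $Q=U\times\{0\}$ and $s(u,v)=u+(u+v)Q$. For $e\in I$, the set $eQ$ splits $e$, and it belongs to $B_0$ because it is a finite union of sets $et_i$. Thus $s(u,v)\in B_0$ has rough set $(u,v)$. Since $s(u,v)$ agrees with $v$ on $Q$ and with $u$ outside $Q$, the map $s$ is a lattice homomorphism. ∎

The first part of this proof also applies to the Stone map of [8, Theorem 3.2]. It shows that the Boolean algebra generated by the image of that map is $B_0$.

To distinguish representations up to isomorphism, we use the ideal
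$$N(B_z)=\{c\in C: cz\text{ is a coboundary}\}.$$

**Lemma 3.3.** *For every minimal representation $B$ we have $I\subseteq N(B)$. Every isomorphism $B\to B'$ of minimal representations maps $N(B)$ onto $N(B')$.*

**Proof.** Let $B=B_z$, with splitting system $(t_i)$. We claim that $c\in N(B)$ if and only if there are elements $r_e\in B$, for $e\in I$ and $e\le c$, such that
$$r_e\text{ splits }e,\qquad r_f=fr_e\ \text{ for } f\le e.$$
This condition is preserved by isomorphisms. It holds for $c\in I$: take $r_e=et$, where $t$ splits $c$.

Given $(r_e)$, the elements $ct_i+r_{ce_i}$ lie in $C$ by Lemma 3.1, and they solve $cz$.

Conversely, let $(c_i)$ solve $cz$. Then $t_i'=c(t_i+c_i)$ splits $ce_i$, and $e_jt_i'=e_it_j'$. For $e\le c(e_{i_1}\vee\dots\vee e_{i_n})$ put $r_e=e(t'_{i_1}\vee\dots\vee t'_{i_n})$. This is the unique element below $e$ with $e_jr_e=et_j'$ for all $j$. Taking boundaries gives $\partial r_e=e$, and uniqueness gives $r_f=fr_e$. ∎

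## §4. Rough sets and the choice of representatives

When a section exists, Monteiro's modified operations can be avoided by working with representatives. We now determine for which $A$ this is possible in every representation.

**Theorem 4.1.** *For $A=A(C,I)$ the following conditions are equivalent:*

(a) *$I$ is generated by pairwise disjoint elements;*

(b) *every representation of $A$ has a section;*

(c) *every representation of $A$ contains a minimal representation.*

*When they hold, $B_0$ is the only minimal representation up to equivalence.*

**Proof.** If the $e_i$ are pairwise disjoint, any elements $t_i$ splitting them form a splitting system with cocycle $0$. So Proposition 3.1 gives (a) ⇒ (b) ⇒ (c) and the last assertion.

For (c) ⇒ (a), consider
$$Ob=\{(x,y)\in X\times\mathbb Z_2^{\Lambda}: y_i=0\text{ whenever }x\notin e_i\},$$
whose classes are the fibres over $X$. Identify elements of $C$ with their preimages. Let $G\subseteq\mathcal P(Ob)$ be the Boolean algebra generated by $C$ and the sets $t_i=\{(x,y)\in Ob:y_i=1\}$.

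For $b\in G$, the restriction $b_x$ of $b$ to the class over $x$ is a Boolean function of the variables $y_i$ with $x\in e_i$. Let $E_b(x)$ be the finite set of indices on which it actually depends.

(1) *$G$ is a representation, and each $E_b$ is locally constant.*

Let $b$ be a polynomial in $c_1,\dots,c_m\in C$ and $t_{i_1},\dots,t_{i_n}$. On each atom of the finite algebra generated by $c_1,\dots,c_m,e_{i_1},\dots,e_{i_n}$, the function $b_x$ is one fixed function of one fixed set of variables. Hence $E_b$ is locally constant, $Mb$ and $Lb$ belong to $C$, and $\partial b\le e_{i_1}\vee\dots\vee e_{i_n}$. Moreover $t_i$ splits $e_i$.

(2) *If $G$ contains a minimal representation $B$, then* (a) *holds.*

For $x\in U$ choose $b\in B$ with $x\in\partial b$, and put $E(x)=E_b(x)$. This set is nonempty. If $b'$ is another choice and $e=\partial b\,\partial b'$, then $eb$ and $eb'$ have the same boundary. By Lemma 3.1, $b_x+b'_x$ is constant. So $E$ is well defined and locally constant on $U$.

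Each level set $\{x\in U:E(x)=E_0\}$ is thus open and closed in $U$. It lies in the compact set $e_i$ for any $i\in E_0$, so it is clopen in $X$ and belongs to $I$. The level sets partition $U$, and by compactness they generate $I$. ∎

Condition (a) holds whenever $I$ is countably generated. This covers countable algebras. It also covers Post algebras of order 3 and the case treated in [6], where $I$ is principal.

**Corollary 4.1.** *A free monadic Boolean algebra $B$ on uncountably many generators contains no minimal representation of $B^*$. In particular it has no section.*

**Proof.** Let $C$ be the free Boolean algebra on generators $e_\alpha$, $\alpha<\omega_1$, and $I$ the ideal they generate. Disjoint families of nonzero elements of $C$ are countable, and $I$ is not countably generated. So (a) fails, and the algebra $G$ above contains no minimal representation.

Since $|G|=\aleph_1$, there is a homomorphism of $B$ onto $G$. It maps closed elements onto closed elements and boundaries onto boundaries. A splitting system in $B$ would therefore map to a splitting system in $G$, for some generating family of $I$. This is impossible by Lemma 3.1. ∎

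## §5. Rough sets and free algebras

Let $\mathbf 3=\{0,\frac12,1\}$. For use here and in §6, fix a nonempty Stone space $Z$, a set $V\subseteq\mathbf 3$ and a value $\nu\in V$. Put
$$Y=Z\times\mathbf 3^\kappa,\qquad e_\alpha=\{y\in Y:y_\alpha\in V\}\quad(\alpha<\kappa).$$
Let $y[\alpha]$ be the point obtained from $y$ by changing $y_\alpha$ to $\nu$. A clopen set depends only on the $Z$-coordinate and finitely many $y_\alpha$. Hence the union of infinitely many $e_\alpha$ is dense.

The next two lemmas rest on the familiar device of fixing an unused coordinate (compare [1, §2.2]).

**Lemma 5.1.** *Let $S\subseteq\kappa$ be uncountable, and let $c_\alpha\le e_\alpha$, $\alpha\in S$, be clopen sets with $e_\beta c_\alpha=e_\alpha c_\beta$. There is a unique clopen set $g$ with $c_\alpha=e_\alpha g$ for all $\alpha\in S$.*

**Proof.** Put $g_\alpha(y)=c_\alpha(y[\alpha])$, and let $E_\alpha\subseteq\kappa$ be the finite set of coordinates on which $g_\alpha$ depends. For some $n$, infinitely many $\alpha$ have $|E_\alpha|\le n$. Join two such indices if $\alpha\in E_\beta$ or $\beta\in E_\alpha$. Any $m$ vertices span at most $mn$ edges, so there is no infinite clique. Ramsey's theorem gives an infinite independent set $K$.

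For distinct $\alpha,\beta\in K$,
$$g_\alpha(y)=c_\alpha(y[\alpha][\beta])=c_\beta(y[\alpha][\beta])=g_\beta(y).$$
Call this common function $g$. Given $\gamma\in S$, choose a coordinate $\alpha\in K\setminus\{\gamma\}$ on which $c_\gamma$ does not depend. For $y\in e_\gamma$ we get
$$c_\gamma(y)=c_\gamma(y[\alpha])=c_\alpha(y[\alpha])=g(y).$$
Uniqueness follows from density. ∎

**Lemma 5.2.** *If $\kappa\ge\aleph_2$, every cocycle $z$ for $(e_\alpha)_{\alpha<\kappa}$ in the clopen algebra of $Y$ has a solution.*

**Proof.** Let $S\subseteq\kappa$ have cardinality $\aleph_1$. Choose a coordinate $\gamma\notin S$ on which no $z_{\alpha\beta}$ with $\alpha,\beta\in S$ depends. The cocycle condition at $y[\gamma]$ shows that $c_\alpha(y)=z_{\alpha\gamma}(y[\gamma])$ is a solution on $S$.

Fix a solution $(c^0_\alpha)$ on $\omega_1$, and suppose $S\supseteq\omega_1$. By Lemma 5.1 there is a clopen $g$ with $c_\alpha+c_\alpha^0=e_\alpha g$ for $\alpha<\omega_1$. So $(c_\alpha+e_\alpha g)_{\alpha\in S}$ is a solution on $S$ extending $(c_\alpha^0)$.

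Any such extension $(c'_\beta)$ satisfies $e_\alpha c'_\beta=z_{\alpha\beta}+e_\beta c^0_\alpha$ for $\alpha<\omega_1$. By density, $c'_\beta$ is independent of $S$. The extensions therefore combine into a solution on $\kappa$. ∎

The variety of three-valued Łukasiewicz algebras is generated by $\mathbf 3$. Its free algebra $F_\kappa$ is thus the algebra of functions $\mathbf 3^\kappa\to\mathbf 3$ generated by the projections. These functions are continuous, and two-valued on $\{0,1\}^\kappa$. Applying $\nabla$ and $\sim$ to the projections gives generators of the clopen algebra. Hence $F_\kappa=A(C,I)$, where $C$ is the clopen algebra of $X=\mathbf 3^\kappa$ and $I$ is generated by the sets $e_\alpha=\{x:x_\alpha=\frac12\}$.

**Theorem 5.1.** *If $\kappa\ne\aleph_1$, then $F_\kappa$ has exactly one minimal representation up to equivalence. If $\kappa=\aleph_1$, it has exactly $2^{\aleph_1}$ minimal representations up to isomorphism, and every ideal $J$ with $I\subseteq J\subseteq C$ equals $N(B)$ for some minimal representation $B$.*

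**Proof.** For $\kappa\le\aleph_0$ apply Theorem 4.1. For $\kappa\ge\aleph_2$ apply Theorem 3.1 and Lemma 5.2, with $Z$ a point and $V=\{\frac12\}$.

Now let $\kappa=\aleph_1$, and fix $J\supseteq I$. For $\delta<\omega_1$, let $C_\delta$ be the countable algebra of clopen sets depending only on coordinates below $\delta$. Let $O_\delta$ be the union of the members of $J\cap C_\delta$. These open sets increase with $\delta$, and $e_\alpha\subseteq O_{\alpha+1}$. For $\delta\ge\omega$ they contain the dense set $W=\bigcup_{n<\omega}e_n$.

(1) *There are functions $\varphi_\delta:X\to\mathbb Z_2$, not required to be continuous, such that:*

(i) *$\varphi_\delta$ depends only on coordinates below $\delta$, and $\varphi_\delta=0$ for $\delta\le\omega$;*

(ii) *$\varphi_\beta+\varphi_\delta$ is continuous on $O_{\beta+1}$ for $\beta\le\delta$;*

(iii) *if $\omega\le\beta<\delta$, $c\in C_\delta\setminus J$ and $g\in C_\delta$, then $\varphi_\beta+\varphi_\delta$ differs from $g$ at some point of $c\cap W$.*

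We proceed by recursion on $\delta>\omega$. Write $O_\delta$ as a disjoint union of sets $p_n\in J\cap C_\delta$, $n<\omega$, some possibly empty. Choose $\beta_n<\delta$ with $p_n\in C_{\beta_n+1}$. Put $\varphi_\delta=0$ outside $O_\delta$, and
$$\varphi_\delta=\varphi_{\beta_n}+\varepsilon_n\quad\text{on }p_n,$$
with constants $\varepsilon_n\in\mathbb Z_2$ still to be chosen. Whatever the constants, (i) holds. So does (ii), because $O_{\beta+1}\cap p_n\subseteq O_{\min(\beta,\beta_n)+1}$.

A clopen set $c\notin J$ meets infinitely many $p_n$. Otherwise, by the density of $O_\delta$, it would lie in a finite union of them. We can therefore assign to the countably many triples $(\beta,c,g)$ of (iii) distinct indices $n$ with $cp_n\neq0$. For each triple pick $x\in cp_n\cap W$, and choose $\varepsilon_n$ so that $\varphi_\beta(x)+\varphi_\delta(x)\ne g(x)$. Let the remaining constants be $0$.

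By (ii), the functions $z_{\alpha\beta}=e_\alpha e_\beta(\varphi_\alpha+\varphi_\beta)$ are continuous. They form a cocycle.

(2) $J\subseteq N(B_z)$.

If $c\in J$, choose $\delta$ with $c\subseteq O_{\delta+1}$. The functions $ce_\alpha(\varphi_\alpha+\varphi_\delta)$ are continuous by (ii), and they solve $cz$.

(3) $N(B_z)\subseteq J$.

Suppose that $(c_\alpha)$ solves $cz$. Choose $\beta\ge\omega$ such that $C_\beta$ contains $c$ and all $c_n$, $n<\omega$. For $\gamma\in\{\beta,\beta+1\}$, let $x^\gamma$ be obtained from $x$ by changing all coordinates from $\gamma$ onwards to $\frac12$. Put $g_\gamma(x)=c_\gamma(x^\gamma)$, so that $g_\gamma\in C_\gamma$.

If $x\in ce_n$ with $n<\omega$, then $x^\gamma\in ce_ne_\gamma$. Evaluating $cz_{n\gamma}=e_\gamma c_n+e_nc_\gamma$ at $x^\gamma$ and using (i), we obtain
$$\varphi_\gamma(x)=c_n(x)+g_\gamma(x).$$
Adding the two equations gives $\varphi_\beta+\varphi_{\beta+1}=g_\beta+g_{\beta+1}$ on $c\cap W$. By (iii), $c\in J$.

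(4) *There are exactly $2^{\aleph_1}$ isomorphism types.*

The quotient $C/I$ is the clopen algebra of $\{0,1\}^{\omega_1}$, which is free on $\aleph_1$ generators. By (2) and (3), every Boolean algebra of cardinality $\aleph_1$ is isomorphic to some $C/N(B)$. By Lemma 3.3 this quotient is an isomorphism invariant of $B$. There are $2^{\aleph_1}$ pairwise nonisomorphic Boolean algebras of cardinality $\aleph_1$ [10], and at most $2^{\aleph_1}$ cocycles. ∎

## §6. Rough sets and the number of minimal representations

We next show that any nonzero number of minimal representations can occur. The construction imitates the passage from a sphere to real projective space, with the Łukasiewicz negation in the role of the antipodal map.

**Theorem 6.1. Realization Theorem.** *For every nontrivial Boolean algebra $D$ there is a three-valued Łukasiewicz algebra $A_D$, of cardinality $|D|+\aleph_2$, whose minimal representations up to equivalence correspond bijectively to the elements of $D$. The representations corresponding to $d$ and $d'$ are isomorphic if and only if some automorphism of $D$ sends $d$ to $d'$.*

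**Proof.** Use the space $Y$ of §5, with $Z$ the Stone space of $D$, $\kappa=\aleph_2$ and $V=\{0,1\}$. Let $\sigma$ be the involution of $Y$ which replaces every $y_\alpha$ by $1-y_\alpha$. Let $C$ be the algebra of $\sigma$-invariant clopen sets, $I$ its ideal generated by the $e_\alpha$, and $A_D=A(C,I)$. This algebra has the stated cardinality.

We regard $D$ as a subalgebra of $C$. The fixed points of $\sigma$ form a copy of $Z$, whose complement is $\bigcup e_\alpha$. Restriction to this copy is a retraction $\rho:C\to D$. By compactness its kernel is $I$.

Put
$$a_\alpha=\{y:y_\alpha=1\},\qquad w_{\alpha\beta}=e_\beta a_\alpha+e_\alpha a_\beta.$$
Since $\sigma a_\alpha=a_\alpha+e_\alpha$, each $w_{\alpha\beta}$ is invariant. So $w$ is a cocycle in $C$.

(1) *For $c\in C$, the cocycle $cw$ has a solution in $C$ if and only if $c\in I$.*

Sufficiency follows from Lemma 3.3. Let $(c_\alpha)$ be an invariant solution. The family $(ca_\alpha)$ is a solution in the full clopen algebra, so Lemma 5.1 gives a clopen $h$ with $c_\alpha+ca_\alpha=e_\alpha h$. Adding this equation to its image under $\sigma$, we get $ce_\alpha=e_\alpha(h+\sigma h)$. By density $c=h+\sigma h$, which vanishes at all fixed points. Hence $c\in I$.

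(2) *Every cocycle $z$ in $C$ differs by a coboundary from $dw$ for exactly one $d\in D$.*

By Lemma 5.2, $z$ has a solution $(c_\alpha)$ in the full clopen algebra. Since $z$ is invariant, $(\sigma c_\alpha)$ is also a solution. Lemma 5.1 gives a clopen $g$ with
$$c_\alpha+\sigma c_\alpha=e_\alpha g,$$
and $g$ is invariant by uniqueness. Then the sets $c_\alpha+ga_\alpha$ are invariant, and they solve $z+gw$.

Put $d=\rho(g)$. As $g+d\in I$, step (1) shows that $z+dw$ is a coboundary. Uniqueness of $d$ follows from (1) and $D\cap I=\{0\}$.

By Theorem 3.1, $d\mapsto B_{dw}$ is the required bijection.

(3) *$B_{dw}\cong B_{d'w}$ if and only if some automorphism of $D$ sends $d$ to $d'$.*

By (1),
$$N(B_{dw})=\{c\in C:\rho(c)\le\neg d\}.$$
An isomorphism $B_{dw}\to B_{d'w}$ preserves $C$ and $I$, so it induces an automorphism of $C/I\cong D$. By Lemma 3.3 this automorphism sends $\neg d$ to $\neg d'$.

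Conversely, an automorphism of $D$ sending $d$ to $d'$ acts on $Y$ through the factor $Z$. It gives an automorphism of $C$ fixing all $e_\alpha$ and $w_{\alpha\beta}$. By the presentation in Lemma 3.1, this extends to an isomorphism $B_{dw}\to B_{d'w}$. ∎

**Corollary 6.1.** *For every cardinal $\lambda\ge1$, some three-valued Łukasiewicz algebra has exactly $\lambda$ minimal representations up to isomorphism.*

**Proof.** For $\lambda=1$ take $\mathbf 3$. If $D$ is finite with $n\ge1$ atoms, its automorphism group has $n+1$ orbits on $D$.

For infinite $\lambda$, let $D$ be the clopen algebra of the ordinal space $\lambda+1$, so that $|D|=\lambda$. It suffices to find $\lambda$ pairwise nonhomeomorphic clopen sets. If $\lambda=\aleph_0$, take finite sets of natural numbers of different sizes. Otherwise take the intervals $[0,\omega^\alpha]$, $\alpha<\lambda$, which have different Cantor–Bendixson ranks. ∎

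**Remark.** In particular, some algebra of cardinality $\aleph_2$ has exactly two minimal representations. By Theorem 4.1 no countable algebra has this property. We do not know whether an algebra of cardinality $\aleph_1$ can have it.

Our last example adapts the use of ladder systems in Shelah's work on the Whitehead problem. For each nonzero limit ordinal $\delta<\omega_1$, fix a cofinal set $\eta_\delta\subseteq\delta$ of order type $\omega$. A **colouring** is a family of functions $f_\delta:\eta_\delta\to\mathbb Z_2$. We use two results of Devlin and Shelah [4].

- Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, for every colouring there is $f:\omega_1\to\mathbb Z_2$ which agrees with each $f_\delta$ at all but finitely many points of $\eta_\delta$.
- If $2^{\aleph_0}<2^{\aleph_1}$, then for every $\Phi:2^{<\omega_1}\to2$ there is $g:\omega_1\to2$ such that, for all $f:\omega_1\to2$, the set $\{\delta:\Phi(f|_\delta)=g(\delta)\}$ is stationary.

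Let $C$ be the subalgebra of $\mathcal P(\omega_1)$ generated by the singletons and the $\eta_\delta$. Let $I$ be the ideal of $C$ with these same generators.

**Proposition 6.1.** *Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, the algebra $A(C,I)$ has only one minimal representation up to equivalence. If $2^{\aleph_0}<2^{\aleph_1}$, it has at least two nonisomorphic ones.*

**Proof.** Distinct sets $\eta_\delta$ have finite intersection. So the elements of $C$ below $\eta_\delta$ are its finite and cofinite subsets.

A cocycle gives the colouring $f_\delta(\alpha)=z_{\{\alpha\},\eta_\delta}(\alpha)$. The cocycle condition says that $z_{\eta_\gamma,\eta_\delta}=f_\gamma+f_\delta$ on $\eta_\gamma\cap\eta_\delta$, and every colouring arises in this way. The terms of a solution indexed by singletons define a function $f:\omega_1\to\mathbb Z_2$. The term indexed by $\eta_\delta$ must then be $f+f_\delta$. Thus a solution exists exactly when some $f$ makes $f+f_\delta$ eventually constant on $\eta_\delta$, for every $\delta$. The first assertion follows.

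For the second, put $\Phi(f|_\delta)=1$ exactly when $\delta$ is a nonzero limit and $f$ is eventually constant on $\eta_\delta$. Take $g$ as above. Let $f_\delta$ be zero if $g(\delta)=0$, and alternate between $0$ and $1$ if $g(\delta)=1$. A solution $f$ would satisfy $\Phi(f|_\delta)\ne g(\delta)$ at every nonzero limit $\delta$, which is impossible.

The corresponding cocycle $z$ therefore has $N(B_z)\ne C=N(B_0)$. By Lemma 3.3, $B_z$ and $B_0$ are not isomorphic. ∎
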